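# Fewer Blocks Than Nonzeros: Restricted Isometry of Block-Subsampled Training Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the restricted isometry property (RIP) in the distinct block diagonal model of MIMO-OFDM training. In this model, $n$ row blocks of a matrix with $p$ orthonormal columns are selected uniformly at random, and each is compressed to $k$ rows by independent random signs. For fixed distortion and failure probability, the RIP of order $S$ is shown to hold once $n\gtrsim \Gamma\log(2\Gamma)\log(2p)+\mu^2S\log(ep/S)/k$. Here $\mu$ is a coherence, and $\Gamma\le 3\mu^2S$ is defined by a restricted Frobenius norm of the block Gram matrices. Since $\Gamma$ can be far smaller than $S$, so can the number of blocks. A matching lower bound is proved, for every $k$, on a family of unitary matrices covering a wide range of ratios $S/\Gamma$. For MIMO-OFDM channels with $L$ taps, random sign pilots and $k\gtrsim\log(2\min\{S,L\})$ training symbols, the RIP is shown to be equivalent, up to constants, to two separate conditions: one on the set of pilot tones and one on the total number of pilots.**

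## I. Introduction

Wideband channels between large antenna arrays have many parameters, but often only a few of them are significant. Such channels can be estimated from little training if the resulting measurement matrix has the restricted isometry property (RIP). In an OFDM system, training typically occupies the same $n$ tones in each of $k$ symbols. The measurements therefore arrive in $n$ blocks, and the $k$ rows of a block share one random choice of tone.

Shakeri, Taki, de Almeida, Ghassemi and Bajwa [1] analyzed this situation under the name *distinct block diagonal* (DBD) model. Their Theorem 1 states that $nk\gtrsim\mu_U^2S\log^2S\log^3p$ measurements give the RIP of order $S$, where $\mu_U$ is the entrywise coherence of the underlying $p\times p$ unitary matrix. The parameter choices in their proof require $k^2$ times as many measurements. They point out a difficulty for large $k$ and attribute it to the method. In fact, the stated bound is false for large $k$ (Proposition 1). This leaves the following question: *How far can additional rows per block substitute for additional blocks?*

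Our main result, Theorem 1, replaces the single budget by two. For fixed distortion and failure probability, it suffices that

$$n\gtrsim\Gamma\log(2\Lambda)\log(2p)\qquad\text{and}\qquad nk\gtrsim\mu^2S\log(ep/S).$$

The parameters are defined in Section II. They satisfy $\mu\le\mu_U$ and $\Lambda\le\Gamma\le3\sqrt{\Lambda\mu^2S}\le3\mu^2S$. When $\mu$ is bounded, the second condition is the one that a dense Gaussian matrix needs. When $\Lambda$ is bounded, the first asks for only $O(\sqrt S\log p)$ blocks. Proposition 2 gives unitary matrices for which both conditions are necessary, including their logarithms. Theorem 2 treats an arbitrary fixed set of blocks when $k\gtrsim\log(2\Lambda)$.

The closest earlier result on block sampling is due to Junge and Lee [2]. Their RIP theorem for vector-valued measurements, applied to sparse vectors, uses on the order of $\mu^2S\log n\log^2(nd)\log p$ blocks of $d$ rows each. Bigot, Boyer and Weiss [3] give block sampling guarantees for a fixed signal rather than for all sparse signals. Three boundary cases of the DBD model have also been studied:

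- For $k=1$, the bound of [4] is $\mu_U^2S\log^2S\log^3p$ rows.
- When all blocks are kept, the bound of [5] is $\mu_U^2S\log^2S\log^2p$ rows.
- For blocks of one row and bounded coherence, the bound of [6] is $S\log^2S\log p$ rows.

Our results also save logarithmic factors in these cases. Their main point, however, is the regime in which many fewer than $S$ blocks are sampled at random, which the above RIP bounds do not reach.

The proof draws on several known ideas. Maurey's sampling method was used for the RIP in [7], dyadic level sets in [6], [8], and decoupling with self-bounding in [9]. Bounding a supremum through the information carried by its maximizer goes back to [10], [11]. Telescoping of conditional entropies appears in [12], sharing one budget among all scales in [13], and posterior resampling in the study of suprema in [14], [15]. Estimating a quadratic form at a cost governed by its Frobenius norm is related to [16], [17]. We combine these ideas by exposing the randomness of the blocks level by level.

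*Notational Convention:* We write $[p]=\{1,\dots,p\}$, $M^*$ for the adjoint, and $e_l$ for the coordinate vectors. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the largest modulus of an entry by $\|\cdot\|_{\max}$. Entropy $\mathrm H$, mutual information $\mathrm I$ and relative entropy $\mathrm{KL}$ are in nats. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\gtrsim$ hides such a constant.

## II. Problem Formulation

Let $U\in\mathbb C^{md\times p}$ satisfy $U^*U=I_p$, and split it into row blocks $U_1,\dots,U_m\in\mathbb C^{d\times p}$. Put $V_i=\sqrt m\,U_i$ and $G_i=V_i^*V_i$, so that $\frac1m\sum_iG_i=I_p$. Let $R_1,\dots,R_m\in\{\pm1\}^{k\times d}$ have independent uniform entries. For $\Omega\subset[m]$ with $|\Omega|=n$, define the vertically stacked matrices

$$A=\frac1{\sqrt{nk}}\,[R_iV_i]_{i\in\Omega},\qquad V_\Omega=\frac1{\sqrt n}\,[V_i]_{i\in\Omega}.\tag{1}$$

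For square $U$ and uniformly random $\Omega$, the matrix $A$ is that of [1, Theorem 1].

Fix $S\in[p]$, and let $\Sigma$ be the set of unit vectors in $\mathbb C^p$ with at most $S$ nonzero entries. We write $A\in\mathrm{RIP}(S,\delta)$ if $|\|Ah\|^2-1|\le\delta$ for all $h\in\Sigma$. The energy of $h$ in block $i$ is $w_i(h)=\|V_ih\|^2$. Our bounds involve three parameters:

$$\mu=\max_{i,l}\|V_ie_l\|,\qquad \Lambda=\max_i\max_{h\in\Sigma}w_i(h),\qquad \Gamma=1+\max_i\max_{|T|\le S}\|(G_i-I_p)_{T\times T}\|_F .$$

For square $U$ we have $\mu\le\mu_U=\sqrt p\,\|U\|_{\max}$. In general,

$$1\le\mu^2\le\Lambda\le\min\{\Gamma,\mu^2S\},\qquad \Gamma\le3\sqrt{\Lambda\mu^2S},\qquad \Gamma\le1+S\max_i\|G_i-I_p\|_{\max}.\tag{2}$$

For the middle bound, note that $(G_i)_{T\times T}$ is positive semidefinite, with norm at most $\Lambda$ and trace at most $\mu^2S$. Hence $\|(G_i-I_p)_{T\times T}\|_F^2\le\Lambda\mu^2S+S$. The other bounds follow directly from the definitions.

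In the MIMO-OFDM application there are $m=N_0$ subcarriers, $d=N_T$ transmit antennas and $L\le N_0$ delay taps, so that $p=LN_T$. Training uses $n=N_f$ tones in each of $k=N_t$ symbols, and $R_i$ holds the pilots sent on tone $i$. Each receive antenna then has the measurement matrix (1) with

$$V_i=\phi_i\otimes A_T,\qquad \phi_i=\big(e^{-2\pi\mathrm i(i-1)l/N_0}\big)_{l=0}^{L-1}\in\mathbb C^{1\times L},\tag{3}$$

where $A_T$ is the unitary matrix of transmit steering vectors.

## III. Restricted Isometry Under the DBD Model

We first state the main result. It places no restriction on $k$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\delta,\eta\in(0,1)$, and let $\Omega$ be a uniformly random $n$-subset of $[m]$, independent of the $R_i$. If*

$$n\ge \frac{C_0}{\delta^2}\left[\Gamma\log\frac{2\Lambda}{\delta}\,\log(2p)+\frac{\mu^2S}{k}\log\frac{ep}S+\Lambda\log\frac2\eta\right],\tag{4}$$

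*then $A\in\mathrm{RIP}(S,\delta)$ with probability at least $1-\eta$. Condition (4) without its middle term gives $V_\Omega\in\mathrm{RIP}(S,\delta)$ with the same probability.*

The second result separates the choice of blocks from the mixing within them.

**Theorem 2.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $S\ge2$, $\delta\in(0,1/4]$, $\eta\in(0,1)$ and $k\ge C_1\delta^{-2}\log(2\Lambda)$. Let $\Omega$ be any fixed $n$-subset of $[m]$.*

*(a) If $V_\Omega\in\mathrm{RIP}(S,\delta)$ and $nk\ge C_1\delta^{-2}[\mu^2S\log(ep/S)+\Lambda\log(2/\eta)]$, then $A\in\mathrm{RIP}(S,2\delta)$ with probability at least $1-\eta$.*

*(b) If $A\in\mathrm{RIP}(S,\delta)$ with probability at least $1/2$, then $V_\Omega\in\mathrm{RIP}(S,3\delta)$ and $nk\ge c_1S\log(ep/S)$.*

Besides symmetrization and elementary properties of entropy, the proofs use the following facts. In them, $r$ and $r'$ are independent vectors of independent uniform signs, and $u\ge1$.

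- **(F1)** [18, Theorem 8.11] For a bounded family of real matrices $Q$, we have $\mathbb E\sup_Q|r^\top Qr-\operatorname{tr}Q|\le4\,\mathbb E\sup_Q|r^\top Qr'|$.
- **(F2)** [19, Theorem 17] Let $X=\sup_M|r^\top Mr|$ over a family of real symmetric matrices with zero diagonal and norm at most $b$. With probability at least $1-e^{-u}$, we have $X\le\mathbb EX+C(u\,\mathbb E\sup_M\|Mr\|^2)^{1/2}+Cbu$.
- **(F3)** [20, Theorem 4.7] Let $X=\sup_a|r^\top a|$ over a bounded set of real vectors. Then $\|X\|_{L_u}\le C(\mathbb EX+\sqrt u\sup_a\|a\|)$.
- **(F4)** [21, Theorem 4], [22] The expectation of a convex function of a sum of $n$ matrices drawn from a finite list without replacement is at most its expectation with replacement.
- **(F5)** [18, Corollary 10.8] For $S\ge2$, a matrix in $\mathrm{RIP}(S,1/2)$ with $p$ columns has at least $cS\log(ep/S)$ rows. The complex case follows by stacking real and imaginary parts.

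We begin with two ways of sampling a sparse vector. The second estimates block energies from a number of samples governed by $\Gamma$ instead of $S$.

**Lemma 1.** *For each $h\in\Sigma$ there are random vectors $x$ and $y$ with mean $h$, taking values in finite sets that do not depend on $h$, such that the following hold.*

*(a) We always have $\|V_ix\|^2\le4\mu^2S$. Also, $\mathrm{KL}(\mathrm{law}(x)\,\|\,\pi_0)\le\log(4ep/S)$ for a law $\pi_0$ that does not depend on $h$.*

*(b) The set of values of $y$ has at most $5p^2$ elements. Let $\bar y,\bar y'$ be independent averages of $t$ independent copies of $y$ each, and put*

$$\hat w_i=1+\operatorname{Re}\,\bar y^*(G_i-I_p)\bar y'.$$

*Then $\mathbb E\hat w_i=w_i(h)$. If $v\ge1$, $K\ge1$ and $t\ge K\Gamma/v$, then*

$$\operatorname{Var}\hat w_i\le320\max\{w_i(h),v\}^2/K.\tag{5}$$

*Proof:* (a) For $l\in[p]$ and $\zeta\in\{\pm1,\pm\mathrm i\}$, let $x=2\sqrt S\,\zeta e_l$ with probability $q_{l\zeta}=(\operatorname{Re}\bar\zeta h_l)_+/(2\sqrt S)$. These probabilities sum to at most $1/\sqrt2$, and we set $x=0$ otherwise. Then $\mathbb Ex=h$, the norm bound holds, and $\sum q_{l\zeta}^2=1/(4S)$.

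Let $\pi_0$ give mass $1/2$ to $0$ and mass $1/(8p)$ to each other value. Since $\log(8pq)\le\log(2p/S)+4Sq$, the relative entropy is at most $\log2+\log(2p/S)+1$.

(b) Let $T$ be the support of $h$, and let $P_T$ be the coordinate projection onto it. For $l\in T$, let $b_l$ be the least integer power of two that is at least $\max\{|h_l|,S^{-1/2}\}$. Then $S^{-1/2}\le b_l\le1$ and $\sum_{l\in T}b_l^2\le8$.

Choose $l\in T$ with probability $b_l^2/8$, choose $\zeta\in\{\pm1\pm\mathrm i\}$ with mean $h_l/b_l$, and set $y=8\zeta e_l/b_l$. With the remaining probability set $y=0$. Over all $h$ there are at most $1+4pS\le5p^2$ possible values, and

$$\mathbb Ey=h,\qquad\mathbb Eyy^*=16P_T.$$

Unbiasedness of $\hat w_i$ follows from independence and $\|h\|=1$. Put $M=P_T(G_i-I_p)P_T$, $z=\bar y-h$ and $z'=\bar y'-h$. Then $\hat w_i-w_i(h)$ is the real part of $z^*Mh+h^*Mz'+z^*Mz'$. These three terms are orthogonal in $L_2$, and $\mathbb Ezz^*\preceq16P_T/t$. Therefore

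$$\operatorname{Var}\hat w_i\le\frac{32\|Mh\|^2}t+\frac{256\|M\|_F^2}{t^2}.$$

Since $0\preceq P_TG_iP_T\preceq\Lambda I_p$, we have $\|Mh\|^2\le\Lambda w_i(h)+1\le\Gamma(w_i(h)+1)$. Together with $\|M\|_F\le\Gamma$, this gives (5). ∎

For Lemmas 2–5, fix a list of $n$ blocks, with repetitions allowed, and relabel them $V_1,\dots,V_n$. The parameters $\mu,\Lambda,\Gamma$ keep their values from Section II. Fix also $\rho\in(0,1]$, and put

$$W=n+\max_{h\in\Sigma}\sum_{i=1}^nw_i(h),\qquad \mathcal E=\min\Big\{W\log(2\Lambda),\ \ \Gamma\log\frac{2\Lambda}\rho\log(2p)+\rho n\Big\}.\tag{6}$$

Define the levels $v_j=2^{J-j}$ for $j\in[J]$, with $J$ chosen so that $\Lambda\le v_1<2\Lambda$.

Let $\omega=(\omega_1,\dots,\omega_n)$ be uniform on $\mathcal A^n$ for a finite set $\mathcal A$. Let $h=h(\omega)\in\Sigma$ be any function of $\omega$, and write $w_i=w_i(h(\omega))$. An *envelope* is a sequence of random sets $B_1,\dots,B_J\subset[n]$, conditionally independent given $\omega$, such that

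$$B_J=[n],\qquad B_j\supset\{i:w_i>v_j/2\}\ \text{ always},\qquad\sum_jv_j\,\mathbb E|B_j|\le32W.\tag{7}$$

Its *cost* is $\mathcal C=\sum_jv_j\,\mathrm I(\omega;B_j)$. The sets $D_j=B_j\setminus\bigcup_{j'<j}B_{j'}$ partition $[n]$, and

$$w_i\le v_j\quad\text{for all }i\in D_j.\tag{8}$$

**Lemma 2.** *For every function $h(\omega)$ there is an envelope with $\mathcal C\le C\mathcal E$.*

*Proof:* We give one construction for each term of the minimum in (6).

*First construction.* Take $B_j=\{i:w_i>v_j/2\}$ for $j<J$. Summing a geometric series gives $\sum_jv_j|B_j|\le4W$. Compare the law of $B_j$ with that of a set containing each index independently with probability $1/(2v_1)$. Since entropy is at most cross-entropy,

$$\mathrm H(B_j)\le\mathbb E|B_j|\log(2v_1)+n/v_1.$$

Hence $\mathcal C\le4W\log(4\Lambda)+2n\le CW\log(2\Lambda)$.

*Second construction.* Let $g$ be the least odd positive integer for which $\beta=3\cdot2^{-g/2}$ is at most $(\rho/(8\Lambda))^2$. Then $g\le C\log(2\Lambda/\rho)$. Put

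$$t_j=2^{j-1}\lceil2^{20}\Gamma/v_1\rceil,\qquad\nu_j=2gt_j.$$

Thus $\nu_{j+1}=2\nu_j$ and $v_j\nu_j=v_1\nu_1\le Cg\Gamma$.

Fix $j<J$. A *batch drawn from $\omega$* is a sequence $Z$ of $\nu_j$ independent copies of the vector $y$ associated with $h(\omega)$. It yields $g$ independent estimates $\hat w_i$, each with $t=t_j$. Let $f_i(Z)$ be the median of the $g$ numbers $\min\{\hat w_i,v_j\}$.

By (5) and Chebyshev's inequality, each estimate satisfies $|\hat w_i-w_i|\le\max\{w_i,v_j\}/16$ with probability at least $7/8$. In that event, $\min\{\hat w_i,v_j\}$ is within $v_j/16$ of $\min\{w_i,v_j\}$. Consequently,

$$\mathbb P\big(|f_i(Z)-\min\{w_i,v_j\}|>v_j/16\ \big|\ \omega\big)\le2^g8^{-g/2}=\beta/3.\tag{9}$$

Now form a Markov chain $\omega\to Z\to\omega'\to Z'$. Here $Z$ is a batch drawn from $\omega$, the variable $\omega'$ is drawn from the conditional law of $\omega$ given $Z$, and $Z'$ is a batch drawn from $\omega'$. The pairs $(\omega,Z)$, $(\omega',Z)$ and $(\omega',Z')$ have the same law. Applying (9) to all three gives

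$$\mathbb P\big(|f_i(Z')-\min\{w_i,v_j\}|>3v_j/16\big)\le\beta,\tag{10}$$

where $w_i$ still refers to the original $\omega$. Define

$$B_j'=\{i:f_i(Z')>v_j/4\},\qquad B_j''=\{i:w_i>v_j/2\}\setminus B_j',\qquad B_j=B_j'\cup B_j''.$$

Given $\omega$, use independent chains for different $j$. By (10),

$$\mathbb P(i\in B_j'')\le\beta,\qquad\mathbb P(i\in B_j,\ w_i\le v_j/16)\le\beta.$$

It follows that $\sum_jv_j\mathbb E|B_j|\le32\,\mathbb E\sum_iw_i+4\Lambda\beta n+n\le32W$, so (7) holds.

It remains to bound the cost. Let $\mathrm H_\nu$ be the joint entropy of $\nu$ copies of $y$ drawn from a common random $\omega$. Given $\omega'$, the batches $Z$ and $Z'$ are independent and identically distributed. By data processing,

$$\mathrm I(\omega;Z')\le\mathrm I(Z;Z')=2\mathrm H_{\nu_j}-\mathrm H_{\nu_{j+1}}.$$

An indicator with mean at most $\beta$ has entropy at most $2\sqrt\beta$, so $\mathrm H(B_j'')\le2n\sqrt\beta$. Since $\mathrm I(\omega;B_j)\le\mathrm I(\omega;Z')+\mathrm H(B_j'')$, we obtain

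$$\mathcal C\le2v_1\nu_1\sum_{j<J}\Big(\frac{\mathrm H_{\nu_j}}{\nu_j}-\frac{\mathrm H_{\nu_{j+1}}}{\nu_{j+1}}\Big)+8\Lambda n\sqrt\beta\ \le\ 2v_1\nu_1\log(5p^2)+\rho n.$$

This is the required bound. ∎

The next lemma shows that the information carried by the samples is paid for once, and not once per level.

**Lemma 3.** *Consider an envelope of cost $\mathcal C$. Let $\xi_1,\xi_2,\dots$ be finite-valued random variables that, given $\omega$, are i.i.d. and independent of the envelope. Let $\nu_1\le\dots\le\nu_J$ be positive integers with $v_j\nu_j\le\tau$, and put $Z_j=(\xi_1,\dots,\xi_{\nu_j})$. Suppose the real functions $\Psi_{ij}$ satisfy*

$$\frac1{|\mathcal A|}\sum_{a\in\mathcal A}e^{\Psi_{ij}(a,z)}\le1\quad\text{for every }z.\tag{11}$$

*Then*

$$\mathbb E\sum_jv_j\sum_{i\in D_j}\Psi_{ij}(\omega_i,Z_j)\le2\mathcal C+\tau\,\mathrm I(\omega;\xi_1).\tag{12}$$

*Proof:* Let $\mathcal F_0$ be trivial, and define $\mathcal F_j^-=(\mathcal F_{j-1},B_j)$ and $\mathcal F_j=(\mathcal F_j^-,\omega_{D_j})$. The set $D_j$ is determined by $\mathcal F_j^-$.

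Condition on $(\mathcal F_j^-,Z_j)$ and apply the inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^f$, with $P$ the conditional law of $\omega_{D_j}$ and $P_0$ uniform on $\mathcal A^{D_j}$. By (11),

$$\mathbb E\sum_{i\in D_j}\Psi_{ij}(\omega_i,Z_j)\le\mathbb E|D_j|\log|\mathcal A|-\mathrm H(\omega_{D_j}\mid\mathcal F_j^-,Z_j)=\alpha_j+\gamma_j,$$

where

$$\alpha_j=\mathbb E|D_j|\log|\mathcal A|-\mathrm H(\omega_{D_j}\mid\mathcal F_j^-)\ge0,\qquad\gamma_j=\mathrm I(\omega_{D_j};Z_j\mid\mathcal F_j^-)\ge0.$$

We first bound the $\alpha_j$. The variable $\mathcal F_j$ fixes the coordinates of $\omega$ in $D_1\cup\dots\cup D_j$. Since $\omega$ is uniform, this fact and the chain rule give

$$\sum_{j'\le j}\mathbb E|D_{j'}|\log|\mathcal A|\le\mathrm I(\omega;\mathcal F_j)=\sum_{j'\le j}\Big[\mathrm I(\omega;B_{j'}\mid\mathcal F_{j'-1})+\mathrm H(\omega_{D_{j'}}\mid\mathcal F_{j'}^-)\Big].$$

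Given $\omega$, the set $B_{j'}$ is independent of $\mathcal F_{j'-1}$. Hence $\mathrm I(\omega;B_{j'}\mid\mathcal F_{j'-1})\le\mathrm I(\omega;B_{j'})$, and so $\alpha_j\le\sum_{j'\le j}\mathrm I(\omega;B_{j'})$. Because $\sum_{j\ge j'}v_j\le2v_{j'}$, we get $\sum_jv_j\alpha_j\le2\mathcal C$.

To bound the $\gamma_j$, put $\varphi_j(\nu)=\mathrm H(\xi_1,\dots,\xi_\nu\mid\mathcal F_j)/\nu$. The $\xi$'s are exchangeable given $\mathcal F_j$. Their successive conditional entropies therefore decrease, so $\varphi_j$ is nonincreasing. Moreover,

$$\gamma_j=\mathrm H(Z_j\mid\mathcal F_j^-)-\mathrm H(Z_j\mid\mathcal F_j)\le\nu_j\big[\varphi_{j-1}(\nu_j)-\varphi_j(\nu_j)\big].$$

Using $\varphi_j(\nu_{j+1})\le\varphi_j(\nu_j)$, we conclude that

$$\sum_jv_j\gamma_j\le\tau\big[\varphi_0(\nu_1)-\varphi_J(\nu_J)\big]\le\tau\big[\mathrm H(\xi_1)-\mathrm H(\xi_1\mid\omega)\big].$$

Adding the two bounds proves (12). ∎

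We apply Lemma 3 first to the selection of blocks and then to the mixing.

**Lemma 4.** *For independent uniform signs $\varepsilon_i$,*

$$\mathbb E\max_{h\in\Sigma}\Big|\sum_{i=1}^n\varepsilon_iw_i(h)\Big|\le C\sqrt{W\big(\mathcal E+\Gamma\log(2p)\big)}.$$

*Proof:* Take $\omega=\varepsilon$. Choose $h(\omega)$ and a sign $\sigma(\omega)$ so that $\sigma\sum_i\varepsilon_iw_i(h)$ equals the maximum, and take the envelope of Lemma 2.

Let the $\xi$'s be copies of $(y,\sigma)$, so that $\mathrm I(\omega;\xi_1)\le\log(10p^2)$. Put $\nu_j=2\lceil\Gamma/v_j\rceil$, which permits $\tau=6\Gamma$. Let $\hat w_{ij}$ be the estimate of Lemma 1(b) formed from the two halves of $Z_j$. For $\lambda>0$, define

$$\Psi_{ij}=\frac{\lambda\sigma\varepsilon_i\hat w_{ij}}{v_j}-\frac{\lambda^2\hat w_{ij}^2}{2v_j^2},$$

where $\sigma$ is read from $\xi_1$. Condition (11) holds because $\cosh a\le e^{a^2/2}$.

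Condition on $\omega$ and the envelope, and let $i\in D_j$. Then $\hat w_{ij}$ has mean $w_i$. By (5) and (8), its second moment is at most $321v_j^2$. Thus (12) and (7) give

$$\lambda\,\mathbb E\Big[\sigma\sum_i\varepsilon_iw_i\Big]\le C\lambda^2W+C\mathcal E+C\Gamma\log(2p).$$

Optimizing over $\lambda$ finishes the proof. ∎

**Lemma 5.** *Put $\mathcal B=\mathcal E+\mu^2S\log(ep/S)$ and*

$$\Delta=\max_{h\in\Sigma}\Big|\sum_{i=1}^n\big(\|R_iV_ih\|^2-kw_i(h)\big)\Big|.$$

*For $u\ge1$, with probability at least $1-e^{-u}$,*

$$\Delta\le C\sqrt{kW(\mathcal B+\Lambda u)}+C(\mathcal B+\Lambda u).$$

*Proof:* Collect the entries of all the $R_i$ in a vector $r$. Then $\sum_i\|R_iV_ih\|^2=r^\top Q_hr$, where $Q_h$ is block diagonal and contains each matrix $\operatorname{Re}(V_ihh^*V_i^*)$ exactly $k$ times. We have $0\preceq Q_h\preceq\Lambda I$ and $\operatorname{tr}Q_h=k\sum_iw_i(h)\le kW$. Let $R_i'$ be independent copies of the $R_i$. By (F1),

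$$\mathbb E\Delta\le4\Delta',\qquad\Delta'=\mathbb E\max_{h\in\Sigma}\Big|\sum_i\operatorname{Re}\langle R_iV_ih,R_i'V_ih\rangle\Big|.$$

Take $\omega_i=(R_i,R_i')$. Choose $h(\omega)$ and a sign $\sigma(\omega)$ that attain the last maximum, and take the envelope of Lemma 2. Let the $\xi$'s be copies of $(x,\sigma)$, with $\xi_1=(x_1,\sigma)$. By Lemma 1(a), $\mathrm I(\omega;\xi_1)\le\log(8ep/S)$. Put $\nu_j=2\lceil\mu^2S/v_j\rceil$, which permits $\tau=6\mu^2S$. The right side of (12) is then at most $C\mathcal B$. We use (12) twice.

*First application.* Let $\varepsilon$ be a vector of independent signs, $a$ a real unit vector, and $\mathsf g$ a standard Gaussian variable. Then

$$\mathbb Ee^{(\varepsilon^\top a)^2/4}=\mathbb Ee^{\mathsf g\,\varepsilon^\top a/\sqrt2}\le\mathbb Ee^{\mathsf g^2/4}=\sqrt2.$$

By convexity, $\mathbb Ee^{|\varepsilon^\top a|^2/4}\le\sqrt2$ also holds for complex $a$ with $\|a\|\le1$. Hence $\Psi_{ij}=\|R_iV_ix_1\|^2/(16\mu^2S)-k/2$ satisfies (11). From (12) and (7) we obtain

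$$\Theta:=\mathbb E\sum_jv_j\sum_{i\in D_j}\frac{\|R_iV_ix_1\|^2}{\mu^2S}\le C(kW+\mathcal B).\tag{13}$$

*Second application.* Let $\bar x_j$ and $\bar x_j'$ be the averages of the vectors in the two halves of $Z_j$. For $\lambda>0$, define

$$\Psi_{ij}=\frac{\lambda\sigma}{v_j}\operatorname{Re}\langle R_iV_i\bar x_j,R_i'V_i\bar x_j'\rangle-\frac{\lambda^2}{2v_j^2}\|R_iV_i\bar x_j\|^2\,\|V_i\bar x_j'\|^2.$$

The real part is linear in the entries of $R_i'$, and its squared coefficients sum to at most $\|R_iV_i\bar x_j\|^2\|V_i\bar x_j'\|^2$. Averaging over $R_i'$ first therefore proves (11).

Let $\mathbb E_0$ denote expectation given $\omega$ and the envelope. Under this conditioning, $\bar x_j$ and $\bar x_j'$ are independent with mean $h$. For $i\in D_j$, Lemma 1(a) and (8) give

$$\mathbb E_0\|V_i\bar x_j'\|^2\le5v_j,\qquad\mathbb E_0\|R_iV_i\bar x_j\|^2\le\|R_iV_ih\|^2+\frac{v_j}{\mu^2S}\,\mathbb E_0\|R_iV_ix_1\|^2.$$

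Since $\sum_i\|R_iV_ih\|^2\le kW+\Delta$, inequality (12) yields

$$\lambda\Delta'\le\tfrac52\lambda^2\,(kW+\mathbb E\Delta+\Theta)+C\mathcal B.$$

Insert (13) and optimize over $\lambda$. This gives $\mathbb E\Delta\le C\sqrt{\mathcal B(kW+\mathbb E\Delta+\mathcal B)}$, and hence

$$\mathbb E\Delta\le C\sqrt{kW\mathcal B}+C\mathcal B.\tag{14}$$

*Concentration.* Let $M_h$ be $Q_h$ with its diagonal set to zero, so that $\Delta=\max_h|r^\top M_hr|$. Then $\|M_h\|\le\Lambda$ and

$$\|M_hr\|^2\le2\Lambda\,(r^\top Q_hr+\operatorname{tr}Q_h)\le2\Lambda(2kW+\Delta).$$

The claim now follows from (F2), (14) and $2\sqrt{u\Lambda\,\mathbb E\Delta}\le u\Lambda+\mathbb E\Delta$. ∎

*Proof of Theorem 1:* Put $u=\log(2e/\eta)$ and $\rho=c_2\delta^2$, where $c_2$ is a small absolute constant. The constants in Lemmas 2–5 do not depend on $\rho$. If $C_0$ is large enough in terms of $c_2$, the first and third terms of (4) give

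$$\mathcal E+\Gamma\log(2p)+\Lambda u\le2\rho n\tag{15}$$

for every list of $n$ blocks.

Let $Y=\max_{h\in\Sigma}|\|V_\Omega h\|^2-1|$, and let $\tilde Y$ be the same quantity for $n$ blocks drawn with replacement. Since $Y^u$ is a convex function of $\sum_{i\in\Omega}G_i$, (F4) gives $\|Y\|_{L_u}\le\|\tilde Y\|_{L_u}$.

For the list drawn with replacement, $W\le n(2+\tilde Y)$ and $\sum_iw_i(h)^2\le\Lambda W$. Symmetrize, condition on the list, and apply (F3), Lemma 4 and (15). This gives

$$\|\tilde Y\|_{L_u}\le\frac2n\Big\|\max_{h\in\Sigma}\Big|\sum_i\varepsilon_iw_i(h)\Big|\Big\|_{L_u}\le C\sqrt\rho\,\Big\|\sqrt{2+\tilde Y}\Big\|_{L_u}\le C\sqrt\rho\,\sqrt{2+\|\tilde Y\|_{L_u}}.$$

Hence $\|Y\|_{L_u}\le C\sqrt\rho$. For small $c_2$, Markov's inequality gives $Y\le\delta/2$ with probability at least $1-e^{-u}$. This proves the statement about $V_\Omega$.

Now condition on an $\Omega$ with $Y\le\delta/2$, so that $W\le3n$. By (15) and the middle term of (4), $\mathcal B+\Lambda u\le3\rho nk$. Lemma 5 shows that, with probability at least $1-e^{-u}$,

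$$\max_{h\in\Sigma}\big|\|Ah\|^2-\|V_\Omega h\|^2\big|=\frac\Delta{nk}\le C\sqrt\rho\le\frac\delta2.$$

The total failure probability is at most $2e^{-u}\le\eta$. ∎

*Proof of Theorem 2:* (a) Here $W\le3n$, so $\mathcal E\le3n\log(2\Lambda)$ by (6). With $u=\log(2e/\eta)$, the hypotheses give $\mathcal B+\Lambda u\le C\delta^2nk/C_1$. For large $C_1$, Lemma 5 gives $\Delta\le\delta nk$ with probability at least $1-\eta$.

(b) Fix $h\in\Sigma$ and put $a=\|V_\Omega h\|^2=\mathbb E\|Ah\|^2$. For a sign vector $\varepsilon$ and a complex vector $z$, we have $\operatorname{Var}|\varepsilon^\top z|^2\le2\|z\|^4$. Therefore

$$\operatorname{Var}\|Ah\|^2\le\frac2{n^2k}\sum_{i\in\Omega}w_i(h)^2\le\frac{2a^2}k.$$

By Chebyshev's inequality, $|\|Ah\|^2-a|\le\delta a$ with probability greater than $1/2$. This event intersects the event $A\in\mathrm{RIP}(S,\delta)$. Hence $\frac{1-\delta}{1+\delta}\le a\le\frac{1+\delta}{1-\delta}$, which implies $|a-1|\le3\delta$. The bound on $nk$ is (F5). ∎

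### A. Discussion

The proof in [1] assumes $nk\gtrsim\varepsilon^{-2}\mu_U^2S\log^2S\log^3p$ and then sets its confidence parameter to $z=(k\varepsilon)^{-2}$. Its actual requirement is thus $n\gtrsim zk\mu_U^2S\log^2S\log^3p$, which grows with $k$. The requirement (4) decreases with $k$. For fixed $\delta$ and $\eta$, it has the following consequences.

- For every $U$ and $k$, it suffices that $n\gtrsim\mu^2S\log(2\Lambda)\log(2p)$.
- If $k\le\mu^2S/\Gamma$, the same bound on the total $nk$ suffices. In this range the budget stated in [1] is valid, with fewer logarithms.
- If $k\le\mu^2S/(\Gamma\log(2\Lambda)\log(2p))$, then $nk\gtrsim\mu^2S\log(ep/S)$ suffices. For bounded $\mu$, no matrix does better, by (F5).

For an explicit example, let $q$ be an odd prime and let $U$ be the Fourier matrix of $\mathbb Z_q^2$. Let block $i$ consist of the frequencies on the parabola $\{(a,a^2+i):a\in\mathbb Z_q\}$. The off-diagonal entries of $G_i$ are normalized Gauss sums, of modulus at most $q^{-1/2}$. Hence $\mu=1$ and $\Gamma\le1+S/\sqrt q$. For $S\ge\sqrt q$ and $k\le\sqrt q/\log^2p$, any $n\le q$ with $nk\gtrsim S\log(ep/S)$ suffices. This allows $n$ to be smaller than $S$ by a power of $p$.

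We now return to the MIMO-OFDM model (3), and put $s=\min\{S,L\}$. Split $h$ into vectors $h^{(a)}\in\mathbb C^L$, one for each transmit direction. Each is $s$-sparse, and $w_i(h)=\sum_a|\phi_ih^{(a)}|^2$. It follows that $\mu=1$ and $\Lambda=s$. It also follows that $V_\Omega\in\mathrm{RIP}(S,\delta)$ exactly when the single-antenna matrix $F_\Omega=N_f^{-1/2}[\phi_i]_{i\in\Omega}$ lies in $\mathrm{RIP}(s,\delta)$.

Suppose that $N_t\ge C_1\delta^{-2}\log(2s)$. For fixed $\delta$ and $\eta$, and up to the constants in Theorem 2, the RIP of $A$ is then equivalent to

$$F_\Omega\in\mathrm{RIP}(s,\delta)\qquad\text{and}\qquad N_fN_t\gtrsim S\log(eLN_T/S).$$

The first condition forces $N_f\ge s$, however large $N_t$ is. By Theorem 1 applied to the rows $\phi_i$, random tones satisfy it once $N_f\gtrsim s\log(2s)\log(2L)$. Thus the number of tones matters separately from the total number of pilots, in agreement with the experiments in [1]. For smaller $N_t$, Theorem 1 still applies, with $\Gamma\le3\sqrt{sS}$.

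## IV. Lower Bounds

We first show that no condition on $nk$ of the form stated in [1] can suffice for all $k$. The obstruction is familiar for separable transforms and Kronecker measurements [3], [23].

**Proposition 1.** *Let $U=F_m\otimes F_d$ be a product of unitary DFT matrices, so that $\mu_U=1$. If $n<S\le m$, then $A$ has a nonzero $S$-sparse null vector for every $k$, every $\Omega$ and all $R_i$.*

*Proof:* The $n$ rows of $F_m$ indexed by $\Omega$ annihilate some nonzero $a$ supported on the first $S$ coordinates. Then $V_i(a\otimes e_1)=0$ for all $i\in\Omega$. ∎

Take $m=S=3$, $n=2$ and $k=d\to\infty$. For any fixed $z$, the hypothesis of [1, Theorem 1] eventually holds, while the RIP fails with probability one.

Next we show that the first two terms of (4) are sharp, even when $\Gamma$ is much smaller than $S$.

**Proposition 2.** *There are absolute constants $c,c_0>0$ with the following property. Let $m$ and $s$ be powers of two, with $m$ sufficiently large and $(\log_2m)^{12}\le s\le m^{1/4}$. Let $b\in[m]$, $S=sb$ and $p=m^4$. There is a $p\times p$ orthogonal matrix $U$ with $m$ blocks, $\mu^2\le2$ and $s\le\Lambda\le\Gamma\le3s$, such that the following holds for every $k$. If $\Omega$ is uniformly random and $A\in\mathrm{RIP}(S,1/2)$ with probability greater than $1-c_0$, then*

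$$n\ge c\Big[\Gamma\log(2\Lambda)\log(2p)+\frac{\mu^2S}k\log\frac{ep}S\Big].$$

*Proof:* Here $d=m^3$. Let $z_1,\dots,z_m\in\mathbb R^p$ have disjoint supports of size $b$, on which they equal $b^{-1/2}$. Let $P$ be the projection onto their span. Let $(\chi_{ia})$ be the $m\times m$ Walsh–Hadamard matrix with entries $\pm1$, and put $f_i=\sum_a\chi_{ia}z_a$.

Take $f_i^\top/\sqrt m$ as the first row of $U_i$. Fill the other $m(d-1)$ rows of $U$ with a uniformly random orthonormal basis of $\ker P$. Then $G_i=f_if_i^\top+m\Pi_i$, where $\Pi_i$ is a uniformly random projection of rank $d-1$ in $\ker P$.

For fixed $z\in\ker P$, the standard estimate for random projections [24] gives

$$\mathbb P\big(\big|m\|\Pi_iz\|^2-\|z\|^2\big|>\|z\|^2/m\big)\le2e^{-c(d-1)/m^2}.$$

Apply this to all vectors $(I_p-P)(e_l\pm e_{l'})$ and all $i$. For large $m$, a union bound and polarization give a realization with $\|m\Pi_i-(I_p-P)\|_{\max}\le1/m$ for every $i$. Fix this realization.

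The matrix $f_if_i^\top-P$ has zero diagonal and entries of modulus at most $1/b$. Hence $\mu^2\le2$, and (2) gives $\Gamma\le1+2S/b\le3s$. The vector $s^{-1/2}\sum_{a\le s}\chi_{ia}z_a$ lies in $\Sigma$ and shows that $\Lambda\ge s$.

We now use the lower bound for subsampled Walsh–Hadamard matrices [25, Theorem 3 and its proof]; see also [26]. For $s$ in the stated range and $n\le c's\log s\log m$, with $c'$ a small absolute constant, $n$ independently drawn rows of $\chi$ annihilate some nonzero $s$-sparse vector $\theta$ with probability at least an absolute constant $2c_0$. Since $n^2/m\to0$, the same event has probability at least $c_0$ without replacement.

On that event, $h=\sum_a\theta_az_a$ is $S$-sparse and satisfies $V_ih=0$ for all $i\in\Omega$. Thus $Ah=0$ for every $k$. The hypothesis therefore forces $n>c's\log s\log m$. Combining this with (F5) proves the claim. ∎

Finally, the logarithmic condition on $k$ in Theorem 2 cannot be lowered in order. Take $U=F_m\otimes I_k$ with $k\ge2$ and $m=4^k$, and let $\Omega=[m]$ and $S=2m$. Then $V_\Omega$ is unitary, $\mu=1$, $\Lambda=m$ and $k=\frac12\log_2\Lambda$. As $k\to\infty$, the ratio $nk/(S\log(ep/S))$ tends to infinity. Yet with probability $1-(1-2^{-k})^m\to1$, some $R_i$ has equal first and second columns. In that case $F_m^*e_i\otimes(e_1-e_2)$ is an $S$-sparse null vector of $A$.

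## V. Conclusion

We proved an RIP bound for the DBD model with random sign mixing that holds for every number of rows per block. The required total number of rows has the Gaussian order, up to the factor $\mu^2$, once the number of blocks exceeds a threshold governed by $\Gamma$. That threshold can be far below the sparsity. For MIMO-OFDM training over at least logarithmically many symbols, the RIP reduces to one condition on the tones and one on the total number of pilots.

At fixed distortion, the bound is optimal for the matrices of Proposition 2, but it is not optimal for every individual $U$. For example, the number of tones needed in model (3) is governed by $\Lambda$, which can be smaller than $\Gamma$. We do not know whether $\Lambda$ can always replace $\Gamma$ at the price of further logarithms. The repetitive block diagonal model of [1] is not treated here.
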